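# The Price of Pruning for Causal Bandits with Non-Manipulable Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal bandit algorithms commonly begin by restricting the learner to possibly optimal minimal intervention sets (POMISs). This pruning keeps an optimal arm, but it may discard cheap experiments. We determine its cost for every known causal graph with contexts, non-manipulable variables, and no latent confounding. When the rows of the conditional probability tables are independent under the prior, a simple graphical test separates two cases. On *shallow* graphs, pruning preserves the optimal Bayesian regret exactly, for every prior and horizon. On every other graph with large enough alphabets, it can raise an optimal regret of $\lambda$ over $T$ rounds to $\widetilde\Omega((\lambda T)^{1/3})$, even under Dirichlet priors. A posterior sampling algorithm attains a matching $\widetilde O((\lambda T)^{1/3})$ bound for fixed table sizes. We also identify a smallest family of intervention sets that is lossless whenever the tables are independent. Finally, pruning can harm minimax regret: on a family of graphs with $2m+3$ nodes, it forces linear regret for $2^m$ rounds, while the unpruned rate is $\Theta(m^{1/3}T^{2/3})$.

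## 1 Introduction

In a multi-armed bandit, an action both earns a reward and produces an observation (Lattimore and Szepesvári, 2020). When the arms are unrelated, an arm known to be dominated can be deleted. When they share a mechanism, a dominated arm may be the cheapest way to learn about the others. This motivates Information-Directed Sampling (IDS; Russo and Van Roy, 2018) and explains why optimism can be suboptimal in linear bandits (Lattimore and Szepesvári, 2017).

In a causal bandit, the arms are interventions on a common causal model (Lattimore et al., 2016). Lee and Bareinboim (2018, 2019) characterize the intervention sets needed to retain an optimal arm in every model on a given graph. Restricting the learner to these POMISs, which we call *pruning*, has become a standard first step (Aglietti et al., 2020; Elahi et al., 2024; Park and Lee, 2026). The characterization guarantees that an optimal arm survives. It does not compare the regret achievable before and after pruning.

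Our starting point is the work of Elahi et al. (2026) on contextual causal bandits with non-manipulable variables. They place independent Dirichlet priors on the rows of the conditional probability tables (CPTs) and prove entropy-dependent regret bounds for Thompson Sampling and IDS. Both algorithms receive the pruned action set as input. Thus IDS, which is designed to exploit informative suboptimal actions, is run after many such actions have been removed.

Earlier examples of informative actions do not settle whether this matters. They use dependent parameters, specially chosen action sets, or cost-free exploration. Here the rows are independent, every subset of manipulable variables may be targeted, and every experiment counts toward regret. To our knowledge, it was not known on which graphs pruning increases the optimal regret, or by how much. Our contributions are as follows:

- **A dichotomy with a tight price (Theorem 2).** Pruning is exactly lossless on shallow graphs. On all other graphs with large alphabets, its worst-case effect is to turn regret $\lambda$ into $(\lambda T)^{1/3}$, up to logarithmic and table-size factors. On one of the graphs of Elahi et al. (2026), binary variables and a single fixed prior already separate bounded regret from nearly $T^{1/3}$ regret (Proposition 1).

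- **A lossless replacement for POMISs (Theorem 1).** We characterize graphically a family of *informative* intervention sets. It suffices for optimal learning under every prior with independent tables, and each of its members is needed.

- **A minimax separation (Theorem 3).** We determine the pruned and unpruned minimax regret, up to universal constants and over an exponentially long range of horizons, on a family of graphs with one non-manipulable variable.

All proofs are in the appendix.

## 2 Preliminaries

Let $\mathcal G$ be a known directed acyclic graph without latent confounders. Its variables are partitioned into manipulable variables $\mathbf M$, non-manipulable variables $\mathbf N$, contexts $\mathbf C$, and a binary reward $Y$. Each has a finite alphabet with at least two values. As in Elahi et al. (2026), all ancestors of contexts are contexts. We assume that every variable in $\mathbf M\cup\mathbf N$ is an ancestor of $Y$. Other variables affect no reward, and under the priors considered below the learner can simulate them.

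A *row* $\rho$ consists of a variable and a configuration of its parents. A model $\theta$ assigns to each row a distribution $\theta_\rho$ on the $k_\rho$ values of that variable. The set of all arms is
$$\mathcal I=\{do(\mathbf S=\mathbf s):\mathbf S\subseteq\mathbf M\}.$$

In round $t$, the learner observes a context $\mathbf C_t$ drawn from the model, selects an arm $A_t$, and observes all variables. The round *visits* a row if its variable is not intervened on and its parents take the specified values. The mean reward $\mu_\theta(a,\mathbf c)$ is given by the truncated factorization with the context fixed to $\mathbf c$. The regret of a policy is
$$\mathrm{Reg}_T(\theta)=\mathbb E_\theta\sum_{t=1}^T\Big(\max_{a\in\mathcal I}\mu_\theta(a,\mathbf C_t)-\mu_\theta(A_t,\mathbf C_t)\Big).$$

We say that the alphabets are *large* if every variable in $\mathbf M\cup\mathbf N$ has at least $k_0(\mathcal G)$ values, where $k_0$ depends only on the graph. We write $\mathrm{TV}$ for total variation distance.

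## 3 Possibly Optimal Arms and Informative Arms

We first recall the construction of Lee and Bareinboim (2018, 2019). For $X\in\mathbf M\cup\{Y\}$, let $[X]$ consist of $X$ and all $Z\in\mathbf N$ that have a directed path to $X$ with intermediate vertices in $\mathbf N$. The *projection* $\mathcal H$ has vertex set $\mathbf M\cup\{Y\}$. For distinct vertices, it contains $X\to X'$ if $X$ has a child in $[X']$, and $X\leftrightarrow X'$ if $[X]\cap[X']\ne\emptyset$. Parents and children refer to $\mathcal G$ unless stated otherwise.

**Definition 1 (Territory and Border).** For $\mathbf S\subseteq\mathbf M$, let $\mathbf O_{\mathbf S}$ be the set of vertices of $\mathcal H$ with a directed path to $Y$ that avoids $\mathbf S$. The *territory* $\mathbf T_{\mathbf S}$ is obtained from $\{Y\}$ by repeatedly adding any $X'\in\mathbf O_{\mathbf S}$ such that $X\to X'$ or $X\leftrightarrow X'$ in $\mathcal H$ for some $X$ already present. Its *border* and *region* are
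$$\mathbf B_{\mathbf S}=\mathit{pa}_{\mathcal H}(\mathbf T_{\mathbf S})\setminus\mathbf T_{\mathbf S},\qquad \mathbf R_{\mathbf S}=\bigcup_{X\in\mathbf T_{\mathbf S}}[X].$$
We omit the subscript when $\mathbf S=\emptyset$.

Lee and Bareinboim show that $\mathbf S$ is a POMIS exactly when $\mathbf B_{\mathbf S}=\mathbf S$, and we take this as the definition. Let $\mathcal A\subseteq\mathcal I$ be the set of arms that intervene on a POMIS. The next lemma restates their results in the form we need.

**Lemma 1.** *For all $\mathbf S,\mathbf S'\subseteq\mathbf M$:*

1. *$\mathbf T_{\mathbf S}\subseteq\mathbf T$, and every vertex of $\mathbf R_{\mathbf S}$ has a directed path to $Y$ inside $\mathbf R_{\mathbf S}$. The set $\mathbf R$ is closed under taking children.*
2. *If $\mathbf O_{\mathbf S'}\subseteq\mathbf O_{\mathbf S}$ and $\mathbf S'\cap\mathbf T_{\mathbf S}=\emptyset$, then $\mathbf T_{\mathbf S'}=\mathbf T_{\mathbf S}$. In particular, $\mathbf B_{\mathbf S}$ is a POMIS.*
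3. *The mean $\mu_\theta(do(\mathbf S=\mathbf s),\mathbf c)$ is a convex combination of the means $\mu_\theta(do(\mathbf B_{\mathbf S}=\mathbf b),\mathbf c)$. The latter depend only on the tables of $\mathbf R_{\mathbf S}$.*

Thus $\mathcal A$ always contains an optimal arm, and only the tables of $\mathbf R$ need to be learned. We now introduce two new notions.

**Definition 2 (Informative Set).** A set $\mathbf S\subseteq\mathbf M$ is *informative* if every $X\in\mathbf S$ has a child in $\mathbf R\setminus\mathbf S$, and every $X\in\mathbf B$ with a child in $\mathbf R\setminus\mathbf S$ belongs to $\mathbf S$. Let $\mathcal E$ be the set of arms that intervene on an informative set.

**Definition 3 (Shallow Graph).** Let $\mathbf P=\mathit{pa}_{\mathcal H}(Y)$. The graph is *shallow* if:

- **(S1)** no $X\in\mathbf M\setminus\mathbf P$ has a child in $\mathbf R\setminus\mathbf P$;
- **(S2)** every $X\in\mathbf P\cap\mathbf T$ satisfies $X\leftrightarrow Y$;
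- **(S3)** for every $X\in\mathbf T\setminus(\mathbf P\cup\{Y\})$ and every child $X'\in\mathbf P$ of $X$, either $X\leftrightarrow Y$ or $X\leftrightarrow X'$.

These conditions can be checked in polynomial time. They always hold when $\mathbf N=\emptyset$. Tasks 1 and 2 of Elahi et al. (2026) are shallow. Their Task 3 violates (S2), as does their graph $\mathcal G_2$:
$$Z_1\to X\to W\to Y,\qquad Z_1\to Z_2\to Y,\qquad \mathbf N=\{Z_1,Z_2\}.$$

In $\mathcal G_2$, the POMISs are $\emptyset$ and $\{W\}$, while $\{X\}$ is also informative. To see why it helps, take binary variables, let $Z_1$ be a fair bit, let $X=Z_2=Z_1$, and set
$$P(W=1\mid X)=\tfrac12+uX,\qquad P(Y=1\mid W,Z_2)=\tfrac12+\tfrac14\mathbf 1\{W=Z_2\}.\tag{1}$$
The arm $do()$ has mean $5/8+u/8$, and every other arm has mean $5/8$. A pruned learner can learn $u$ only by playing $do()$, which is costly when $u<0$. The discarded arm $do(X=1)$ samples the same unknown row and costs nothing when $u<0$.

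## 4 Bayesian Formulation and the Price of Pruning

A prior is *table-independent* if the CPTs of different variables are independent. It is *row-independent* if all rows are independent. A *product Dirichlet* prior is a row-independent prior in which every row has a Dirichlet distribution with positive parameters.

For $\mathcal B\subseteq\mathcal I$, define the optimal Bayesian regret
$$\mathrm{BR}_T(\mathcal B)=\inf\ \mathbb E[\mathrm{Reg}_T(\theta)],$$
where the infimum is over policies that know the prior and horizon and play only arms in $\mathcal B$.

**Theorem 1 (Informative Sets).**

*(a) For every table-independent prior and every $T$, we have $\mathrm{BR}_T(\mathcal E)=\mathrm{BR}_T(\mathcal I)$.*

*(b) Suppose the alphabets are large and $\mathbf S$ is informative. There is a table-independent prior under which every optimal policy for $T=2$ first intervenes, almost surely, on a set $\mathbf S'\supseteq\mathbf S$ with $\mathbf S'\cap\mathbf R=\mathbf S\cap\mathbf R$.*

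An informative set is determined by its intersection with $\mathbf R$. Hence, for large alphabets, no family with fewer intervention sets satisfies part (a).

Our main result compares $\mathcal A$ with $\mathcal I$. Let
$$D=\sum_\rho\sqrt{k_\rho+\log T},$$
where the sum is over the rows of non-context variables.

**Theorem 2 (The Price of Pruning).**

*(a) If $\mathcal G$ is shallow, then $\mathrm{BR}_T(\mathcal A)=\mathrm{BR}_T(\mathcal I)$ for every table-independent prior and every $T$.*

*(b) For every graph, every row-independent prior, and every $T$,*
$$\mathrm{BR}_T(\mathcal A)\le\mathrm{BR}_T(\mathcal I)+8\big(D^2\,T\,\mathrm{BR}_T(\mathcal I)\big)^{1/3}.$$

*(c) Suppose $\mathcal G$ is not shallow and the alphabets are large. There are $c,C,T_0>0$, depending only on $\mathcal G$, such that for all $T\ge T_0$ and $1\le\lambda\le\sqrt T$, some product Dirichlet prior satisfies*
$$\mathrm{BR}_T(\mathcal I)\le C\lambda\log^2T,\qquad \mathrm{BR}_T(\mathcal A)\ge\frac{c\,(\lambda T)^{1/3}}{\log T}.$$

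With large alphabets, a graph therefore either loses nothing or pays the full cube-root price. The lower bound applies to every pruned policy, including both algorithms of Elahi et al. (2026). The two rates meet at $\lambda=\sqrt T$, so a worst-case $\sqrt T$ analysis does not detect the loss.

## 5 Posterior Sampling Algorithm for Pruned Causal Bandits

To prove Theorem 2(b), we imitate a learner who has seen $m$ samples from every non-context row. Given such a data set $\mathcal D$, let $\bar\theta(\mathcal D)$ be the posterior mean of these rows, and let
$$\hat a(\mathcal D,\mathbf c)\in\arg\max_{a\in\mathcal A}\mu_{\bar\theta(\mathcal D)}(a,\mathbf c),$$
with a fixed tie-breaking rule.

> **Algorithm 1: Posterior sampling by data completion**
>
> **Input:** a row-independent prior and an integer $m\ge0$. For $t=1,\dots,T$:
> 1. Observe $\mathbf C_t$.
> 2. For each non-context row with at least $m$ visits, keep its first $m$ observations.
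> 3. For each other non-context row, draw $\theta'_\rho$ from its posterior. Complete its observations to $m$ samples by drawing from $\theta'_\rho$.
> 4. Let $\mathcal D'$ be the resulting data set. Play $\hat a(\mathcal D',\mathbf C_t)$, record the real observations, and discard the simulated ones.

This is satisficing Thompson Sampling (Russo and Van Roy, 2022) with a particular learning target. Acting on posterior means after simulated observations also appears in Min et al. (2019). The new ingredient is a comparison with the optimal policy for the same prior.

**Lemma 2.** *For $0\le m\le T-1$, the Bayesian regret of Algorithm 1 is at most*
$$\frac{T}{m+1}\,\mathrm{BR}_T(\mathcal I)+7D\sqrt m.$$

The first term arises because a small optimal regret implies that $m$ samples per row support a good decision. The second is the cost of collecting the necessary samples with pruned arms.

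## 6 Lower Bounds for Pruned Causal Bandits

The main step toward Theorem 2(c) is to embed a problem resembling (1) in an arbitrary non-shallow graph.

**Lemma 3 (Hard Instances).** *Suppose $\mathcal G$ is not shallow and the alphabets are large. There are $c_0>0$, a row $\rho$, and a set $\Omega_0=\{\pm1\}^k$ of values of its variable, with the following property. For all $\tau\in[0,1/4]$ and $p\in(0,1]$, the other rows can be fixed so that the context is constant and the statements below hold.*

*Let row $\rho$ be a distribution $q$ on $\Omega_0$, and let $u=q(\text{first sign}=+1)-1/2$. Let $q^0$ be the product distribution with $u=\tau$ and all other signs fair. Let $v(a)$ be the probability that arm $a$ visits $\rho$, which does not depend on $q$. The arms split into three classes, independently of $q$:*

| Class | Mean reward |
|---|---|
| safe | $5/8$ |
| risky | $5/8+v(a)(u-\tau)/4$ |
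| bad | at most $1/2+\mathrm{TV}(q,q^0)$ |

*Some safe arm $e$ has $v(e)\ge c_0$. Let $v_*$ be the largest value of $v$ on risky arms. One of the following holds, depending only on $\mathcal G$:*

- *Type I: $v_*\ge c_0$, and $v=0$ on all safe arms in $\mathcal A$.*
- *Type II: $v_*\ge c_0p$, and $v\le p$ on all risky arms and all safe arms in $\mathcal A$.*

In Type I, a pruned learner must take a risk to observe the unknown row. In Type II, it observes that row only rarely unless it plays bad arms. The arm $e$ avoids both difficulties.

The priors in Theorem 2(c) depend on the horizon. On $\mathcal G_2$, a separation needs neither this dependence nor large alphabets.

**Proposition 1.** *Let $0<\eta<1$. On $\mathcal G_2$ with binary variables, there is a fixed row-independent prior such that, as $T\to\infty$,*
$$\mathrm{BR}_T(\mathcal I)=O(1),\qquad \mathrm{BR}_T(\mathcal A)=\Omega\big(T^{(1-\eta)/3}\big).$$

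By Theorem 2(b), the exponent $1/3$ cannot be increased.

## 7 Minimax Regret of Pruned Causal Bandits

Pruning can also be harmful without a prior. Let $\mathcal G^{(m)}$ have variables $Z,W,K_1,\dots,K_m,X_1,\dots,X_m,Y$ and edges
$$Z\to W,\quad Z\to Y,\quad X_1\to\cdots\to X_m\to Y,\quad W\to X_j\leftarrow K_j\quad(1\le j\le m).$$
There is no context, and $\mathbf N=\{Z\}$. The variable $W$ is a string of $5m$ bits, and all other variables are binary. Let $\mathrm{MR}_T(\mathcal B)$ be the infimum of $\sup_\theta\mathrm{Reg}_T(\theta)$ over policies restricted to $\mathcal B$.

**Theorem 3.** *For $m\ge16$ and $m\le T\le4^m$, on $\mathcal G^{(m)}$ and with universal constants,*
$$\mathrm{MR}_T(\mathcal I)=\Theta\big(m^{1/3}T^{2/3}\big),\qquad \mathrm{MR}_T(\mathcal A)=\Theta\big(\min\{T,\sqrt{2^mT}\}\big).$$

Reaching a small constant regret per round thus takes $\Theta(m)$ rounds without pruning and $\Theta(2^m)$ rounds with it. No POMIS contains $W$, but intervening on $W$ lets the learner return to a value it has already seen. The upper bound adapts the reusable trajectories of Kearns et al. (1999). The phenomenon is analogous to the separation between simulator access and online access in agnostic reinforcement learning (Jia et al., 2023).

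## 8 Conclusion

The interventions needed to learn optimally can differ from those needed to act optimally. The informative sets always suffice under independent tables, and on shallow graphs so do the POMISs. On other graphs, pruning can turn regret $\lambda$ into roughly $(\lambda T)^{1/3}$, and under independent rows this rate is tight.

Our general lower bounds require large alphabets, and we have not matched the logarithmic or table-size factors. Extending the dichotomy to binary variables on all graphs, and to latent confounding, remains open.

## A Supplementary Material

### A.1 Proof of Lemma 1

We first record a closure property:

$(\ast)$ If $V\in\mathbf R_{\mathbf S}$ has a child in $[X']$ and $X'\in\mathbf O_{\mathbf S}$, then $X'\in\mathbf T_{\mathbf S}$.

Indeed, if $V\in\mathbf T_{\mathbf S}$, then $V\to X'$ in $\mathcal H$. Otherwise $V\in[X]\cap[X']$ for some $X\in\mathbf T_{\mathbf S}$, so $X=X'$ or $X\leftrightarrow X'$.

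**Part 1.** The inclusion follows from $\mathbf O_{\mathbf S}\subseteq\mathbf O$. A directed path in $\mathcal H$ from $\mathbf T_{\mathbf S}$ to $Y$ that avoids $\mathbf S$ stays in $\mathbf T_{\mathbf S}$, and it lifts to a path in $\mathbf R_{\mathbf S}$. Every non-context variable belongs to some $[X']$, so $(\ast)$ with $\mathbf S=\emptyset$ shows that $\mathbf R$ is closed under children.

**Part 2.** The first hypothesis gives $\mathbf T_{\mathbf S'}\subseteq\mathbf T_{\mathbf S}$. The second, with part 1, gives $\mathbf T_{\mathbf S}\subseteq\mathbf O_{\mathbf S'}$. Hence every step that generates $\mathbf T_{\mathbf S}$ is also available for $\mathbf S'$. Both hypotheses hold for $\mathbf S'=\mathbf B_{\mathbf S}$, since then $\mathbf O_{\mathbf S'}=\mathbf T_{\mathbf S}$.

**Part 3.** Delete the edges entering $\mathbf S$. Suppose a directed path from $\mathbf R_{\mathbf S}$ to $\mathbf B_{\mathbf S}$ remains. Each of its later vertices lies in $[X']$ for some $X'\in\mathbf O_{\mathbf S}$. By $(\ast)$, the path stays in $\mathbf R_{\mathbf S}$, a contradiction.

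We may therefore generate $\mathbf C$ and $\mathbf B_{\mathbf S}$ before $\mathbf R_{\mathbf S}$. All external parents of $\mathbf R_{\mathbf S}$ lie in $\mathbf B_{\mathbf S}\cup\mathbf C$, so conditioning on $\mathbf B_{\mathbf S}$ proves the claim. ∎

### A.2 A Parity Check for Territories

Our constructions use parity checks, in the spirit of the models of Lee and Bareinboim (2018).

A *wire* is a nontrivial directed path to $Y$ that carries a sign in $\{\pm1\}$. Several wires may use the same path. The value of a variable in $\mathbf M\cup\mathbf N$ is a tuple containing one sign for each wire through it, and possibly one extra sign called its *flag*. A non-intervened variable generates its flag and the signs of wires that start there. It copies every other sign from its predecessor on the wire. The reward reads the *delivered* signs from its parents.

An intervention *cuts* a wire if it targets one of its vertices. A cut wire delivers a constant.

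The number of tuples depends only on $\mathcal G$, and this determines $k_0(\mathcal G)$. Surplus values are never generated, and children read them as a fixed tuple. Contexts are constant.

To *check* $\mathbf T_{\mathbf S}$, take every $Z\in\mathbf R_{\mathbf S}\cap\mathbf N$ and every pair of distinct directed paths from $Z$ to $Y$ inside $\mathbf R_{\mathbf S}$. For each pair, install two wires carrying a common fresh fair sign. Let $\chi_{\mathbf S}$ be the product of all signs delivered by these wires, with the empty product equal to $1$.

**Lemma 4.** *Consider an intervention on $\mathbf S'$. If $\mathbf S'\cap\mathbf T_{\mathbf S}=\emptyset$, then $\chi_{\mathbf S}=1$. Otherwise, exactly one wire of some pair is cut, so that pair's fair sign occurs exactly once in $\chi_{\mathbf S}$.*

**Proof.** In the first case no wire of the check is cut, and every sign occurs twice.

Now suppose that no pair has exactly one cut wire. Call a vertex *clean* if all its directed paths to $Y$ inside $\mathbf R_{\mathbf S}$ avoid $\mathbf S'$. The vertex $Y$ is clean. Let $X,X'\in\mathbf T_{\mathbf S}$ with $X$ clean.

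- If $X\to X'$ in $\mathcal H$, every path from $X'$ extends backward to a path from $X$. So $X'$ is clean.
- If $X\leftrightarrow X'$, take $Z\in[X]\cap[X']$. A path through $[X]$ to $X$ and then to $Y$ avoids $\mathbf S'$. By our supposition, $Z$ is clean. Every path from $X'$ extends backward to $Z$, so $X'$ is clean.

Thus every vertex of $\mathbf T_{\mathbf S}$ is clean. Each has at least one such path by Lemma 1, so $\mathbf S'\cap\mathbf T_{\mathbf S}=\emptyset$. ∎

### A.3 Proof of Theorem 1

**Part (a).** We simulate an arbitrary policy using arms in $\mathcal E$. Let $\mathbf U=(\mathbf M\cup\mathbf N)\setminus\mathbf R$. By Lemma 1, $\mathbf U$ has no parent in $\mathbf R$. Before play, draw private copies of the tables of $\mathbf U$ from their prior.

Suppose the policy requests $do(\mathbf S'=\mathbf s')$ in context $\mathbf c$.

1. Generate $\mathbf U$ from the private tables under this intervention and context. This gives a value for $\mathbf B\subseteq\mathbf U$.
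2. Start with $\mathbf S_1=\mathbf S'\cap\mathbf R$. While some member of $\mathbf S_1$ has no child in $\mathbf R\setminus\mathbf S_1$, remove one such member.
3. Intervene on $\mathbf S_1$ with the requested values, and on the members of $\mathbf B$ that have a child in $\mathbf R\setminus\mathbf S_1$ with their simulated values.
4. Report the simulated values on $\mathbf U$, the requested values on $\mathbf S'\cap\mathbf R$, and the real observations on $\mathbf R\setminus\mathbf S'$.

The intervention in step 3 is informative. No removed variable has a child in $\mathbf R\setminus\mathbf S'$. Hence every external parent of $\mathbf R\setminus\mathbf S'$ has the value reported to the policy.

The policy therefore interacts with a model that has the true tables on $\mathbf R\cup\mathbf C$ and the private tables on $\mathbf U$. By table independence, this model is distributed according to the prior. Its rewards equal the real rewards, so the Bayesian expected total reward is preserved. The regret benchmark depends only on the prior, and the claim follows.

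**Part (b).** Let $\mathbf Q=\mathbf R\setminus\mathbf S$, which contains $Y$. Install a check $\chi$ for $\mathbf T$, and give every member of $\mathbf S$ a fair flag. Under the prior, each $V\in\mathbf Q$ has an independent fair secret sign $\beta_V$.

The variable $V$ generates $\psi_V=\beta_V$ if all its parents in $\mathbf S$ have flag $+1$. Otherwise it generates a fresh fair sign. For $V\ne Y$, send $\psi_V$ to $Y$ along a wire. Using the delivered signs, set
$$Y=\tfrac12\Big(1+\chi\prod_{V\in\mathbf Q}\psi_V\Big).$$
The table of $V$ depends only on $\beta_V$, so the prior is table-independent.

Let $\beta=\prod_V\beta_V$. By Lemma 4, an arm that targets a member of $\mathbf T$ has mean $1/2$. Every member of $\mathbf S$ has a child in $\mathbf Q$, so any other arm $a$ has mean
$$\tfrac12+\tfrac12\,\beta\,P_a(\text{all flags are }+1).$$
In particular, every arm has prior mean $1/2$.

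The first round reveals $\beta$ if no member of $\mathbf Q$ is intervened on and all flags are $+1$; note that $\psi_Y$ is recovered from $Y$ and its parents. In every other case, some secret is unused and $\beta$ remains fair. The best expected total reward after first choosing $a$ is therefore $1+\kappa P_a(\beta\text{ is revealed})$ for a constant $\kappa>0$.

This probability is $1$ when the intervention is on $\mathbf S$ with all flags $+1$. It can be $1$ only if the intervention set contains $\mathbf S$ and avoids $\mathbf Q$. ∎

### A.4 Proof of Theorem 2(a)

By Theorem 1(a), it suffices to show that every informative set $\mathbf S$ of a shallow graph is a POMIS.

We first prove $\mathbf O_{\mathbf S}=\mathbf T_{\mathbf S}$, by backward induction along paths to $Y$ that avoid $\mathbf S$. Let $X\notin\mathbf S$ and $X\to X'$ in $\mathcal H$, with $X'\in\mathbf T_{\mathbf S}$. Then $X$ has a child $V\in[X']\subseteq\mathbf R\setminus\mathbf S$, and $X\in\mathbf T\cup\mathbf B$. Informativeness excludes $X\in\mathbf B$, so $X\in\mathbf T$.

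If $X\in\mathbf P$, then (S2) gives $X\in\mathbf T_{\mathbf S}$. Otherwise (S1) gives $V\in\mathbf P$, so $V=X'$, and (S3) gives $X\in\mathbf T_{\mathbf S}$. This completes the induction and implies $\mathbf B_{\mathbf S}\subseteq\mathbf S$.

Conversely, let $X\in\mathbf S$. If $X\in\mathbf P$, then $X\in\mathbf B_{\mathbf S}$. Otherwise, informativeness and (S1) give $X$ a child in $\mathbf P\setminus\mathbf S\subseteq\mathbf O_{\mathbf S}=\mathbf T_{\mathbf S}$. Again $X\in\mathbf B_{\mathbf S}$. ∎

### A.5 Proof of Lemma 2 and Theorem 2(b)

In this proof, all rows belong to non-context variables. Give each row an infinite stack of independent samples from $\theta_\rho$, and let each visit read the next entry. Let $\mathcal D$ contain the first $m$ entries of every stack. The contexts are independent of these rows and stacks, and each $\mathbf C_t$ has the same marginal law. Thus
$$r=\mathbb E\Big[\max_{a}\mu_\theta(a,\mathbf C_t)-\mu_\theta(\hat a(\mathcal D,\mathbf C_t),\mathbf C_t)\Big]$$
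does not depend on $t$.

**Step 1: Comparison with the optimal policy.** Each monomial of $\mu_\theta(a,\mathbf c)$ contains at most one entry from each row. Row independence therefore gives
$$\mathbb E[\mu_\theta(a,\mathbf c)\mid\mathcal D]=\mu_{\bar\theta(\mathcal D)}(a,\mathbf c).$$
By Lemma 1, $\hat a$ maximizes this quantity over all of $\mathcal I$.

For $t\le m+1$, the action of any policy is a function of $\mathcal D$, the contexts, and independent randomness. Its expected regret in each such round is at least $r$. Hence
$$(m+1)\,r\le\mathrm{BR}_T(\mathcal I).\tag{2}$$

**Step 2: Posterior matching.** The likelihood of a history depends on the rows and stacks only through the requirement that each stack begin with its recorded entries. Given the history and $\mathbf C_t$, the pairs (row, stack) thus remain independent.

For the analysis, set $\theta'_\rho=\theta_\rho$ on rows with at least $m$ visits. Then $(\theta',\mathcal D')$ and $(\theta,\mathcal D)$ have the same conditional law. The expected regret of Algorithm 1 in round $t$ is consequently
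$$r+\mathbb E[\mu_{\theta'}(A_t,\mathbf C_t)-\mu_\theta(A_t,\mathbf C_t)].$$
Couple the two models in topological order until their first disagreement. This bounds the second term by
$$\sum_\rho\mathbb E\big[\mathbf 1\{\text{round }t\text{ visits }\rho\}\,\mathrm{TV}(\theta_\rho,\theta'_\rho)\big].\tag{3}$$

**Step 3: Summing the errors.** We use the confidence-set argument for posterior sampling of Osband et al. (2013). If $m=0$, then (3) vanishes, so assume $m\ge1$.

Fix $\rho$. Let $\hat\theta_n$ be the empirical distribution of its first $n$ entries, with $\hat\theta_0$ arbitrary. Put $w_0=1$ and $w_n=\sqrt{(k_\rho+\log T)/n}$. Hoeffding's inequality and a union bound over subsets of the alphabet give
$$P\big(\mathrm{TV}(\theta_\rho,\hat\theta_n)>w_n\big)\le T^{-2}.$$

Let $n_t$ be the number of visits before round $t$. By a union bound over $n<m$, the event $\{n_t<m,\ \mathrm{TV}(\theta_\rho,\hat\theta_{n_t})>w_{n_t}\}$ has probability at most $1/T$. Posterior matching gives the same bound for $\theta'_\rho$. Each visit increases $n_t$, so this row contributes at most
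$$2+2\sum_{n<m}w_n\le4+4\sqrt{m(k_\rho+\log T)}\le7\sqrt{m(k_\rho+\log T)}$$
to the sum of (3) over $t$. Together with (2), this proves Lemma 2.

**Step 4: Choice of $m$.** Take
$$m=\min\big\{T-1,\ \lfloor(T\,\mathrm{BR}_T(\mathcal I)/D)^{2/3}\rfloor\big\}$$
and write $x=(D^2T\,\mathrm{BR}_T(\mathcal I))^{1/3}$. The first term in Lemma 2 is at most $\max\{\mathrm{BR}_T(\mathcal I),x\}$, and the second is at most $7x$. ∎

### A.6 Proof of Lemma 3

**Step 1: Choice of an intervention set and a variable.** We find $\mathbf S\subseteq\mathbf M$ and $V\in\mathbf R\setminus(\mathbf S\cup\mathbf R_{\mathbf S})$ in one of three cases:

1. $V\in\mathbf B_{\mathbf S}$;
2. $V$ has a parent $X\in(\mathbf S\cap\mathbf B)\setminus\mathbf B_{\mathbf S}$;
3. $V$ has a parent $X\in(\mathbf S\cap\mathbf T)\setminus\mathbf B_{\mathbf S}$.

If (S1) fails, take $X\in\mathbf M\setminus\mathbf P$ with a child $V\in\mathbf R\setminus\mathbf P$, and let $\mathbf S=\mathbf P\cup\{X\}$. Then $\mathbf R_{\mathbf S}=[Y]$ and $\mathbf B_{\mathbf S}=\mathbf P$. We have $V\notin[Y]$ because $X\notin\mathbf P$. Since $X\in\mathbf B\cup\mathbf T$, this is case 2 or 3.

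If (S2) fails at $V$, let $\mathbf S=\mathbf M\setminus\{V\}$. Then $\mathbf T_{\mathbf S}=\{Y\}$, which gives case 1.

If (S2) holds and (S3) fails at $V$ and its child $X'$, let $\mathbf S=\mathbf M\setminus\{V,X'\}$. Then $\mathbf T_{\mathbf S}=\{X',Y\}$, which again gives case 1.

In every case $\mathbf R_{\mathbf S}\ne\mathbf R$. By Lemma 1(2), this forces $\mathbf S\cap\mathbf T\ne\emptyset$.

**Step 2: The model.** Install the following, with all generated signs independent except within each pair of a check:

- a check $\chi$ for $\mathbf T$ and a separate check $\chi_{\mathbf S}$ for $\mathbf T_{\mathbf S}$;
- a wire with its own fair sign along every directed path from a member of $\mathbf S$ to $Y$, with $\varphi$ denoting the product of their delivered signs;
- one wire from $V$ to $Y$ whose generated sign has mean $2\tau$, with $\psi$ denoting its delivered sign;
- in cases 2 and 3, a flag at $X$ that equals $+1$ with probability $0$ and $p$, respectively.

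Set
$$P(Y=1\mid\text{parents})=\tfrac12+\tfrac18\big(\varphi\chi_{\mathbf S}+\chi+\chi(\psi-2\tau)\big)\in[0,1].$$

Let $\rho$ be the row of $V$ in which all parent signs, including flags, are $+1$ and contexts take their constant values. In this row, the possible values of $V$ are indexed by the signs it generates. Call this set $\Omega_0$, listing the sign of the $\psi$-wire first. The row currently equals $q^0$. Replace it by an arbitrary distribution $q$ on $\Omega_0$.

**Step 3: Risky arms.** Call an arm on $\mathbf S'$ *risky* if $\mathbf S'\cap\mathbf T=\emptyset$. Such an arm cuts no wire that starts in $\mathbf R$. Thus $\chi=\chi_{\mathbf S}=1$ and $\mathbb E[\psi]-2\tau=2v(a)(u-\tau)$.

Some $\varphi$-wire starts in $\mathbf S\cap\mathbf T$ and is uncut. The variable $V$ generates no $\varphi$-sign, so $\mathbb E[\varphi]=0$ for every $q$. The mean reward is $5/8+v(a)(u-\tau)/4$.

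**Step 4: Safe and bad arms.** Consider a non-risky arm on $\mathbf S'$ at $q=q^0$. By Lemma 4 and independence, its mean is $1/2+\mathbb E[\varphi]\,\mathbb E[\chi_{\mathbf S}]/8$. Call it *safe* if it cuts every $\varphi$-wire, makes $\varphi=1$, and avoids $\mathbf T_{\mathbf S}$. Its mean at $q^0$ is then $5/8$.

Otherwise its mean at $q^0$ is at most $1/2$, and we call it *bad*. Changing the row changes any mean by at most $\mathrm{TV}(q,q^0)$, which proves the bound for bad arms.

For a safe arm, $\mathbf S'$ meets every directed path from $\mathbf S$ to $Y$. Hence $\mathbf O_{\mathbf S'}\subseteq\mathbf O_{\mathbf S}$, and Lemma 1(2) gives
$$\mathbf B_{\mathbf S'}=\mathbf B_{\mathbf S}.\tag{4}$$
By Lemma 1(3), its mean is at most the best mean of an arm on $\mathbf B_{\mathbf S}$. That quantity does not depend on $q$, because $V\notin\mathbf R_{\mathbf S}$. Evaluating it at $q^0$ shows that it is at most $5/8$.

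The mean of a safe arm is thus an affine function of $q$ that attains its maximum $5/8$ at the interior point $q^0$. It is therefore constant.

**Step 5: Visit probabilities.** Let $c_0=2^{-j}$, where $j$ is the number of wires. The arm $e$ that sets all signs of $\mathbf S$ to $+1$ is safe and has $v(e)\ge c_0$. The risky arm that sets all signs of $\mathbf B$ to $+1$ has $v\ge c_0$ in cases 1 and 2, and $v\ge c_0p$ in case 3.

By (4), every safe arm in $\mathcal A$ intervenes exactly on $\mathbf B_{\mathbf S}$. In case 1 it intervenes on $V$, and in case 2 it leaves the flag at $-1$. Both cases give $v=0$ and Type I. In case 3, these arms and all risky arms leave $X$ non-intervened. This gives $v\le p$ and Type II. ∎

### A.7 Proof of Theorem 2(c)

The positive constants $c,C$ depend only on $\mathcal G$ and may change between lines. We take $T$ sufficiently large. Put $\ell=\log T$ and $\sigma=(\lambda T)^{-1/3}$, so that
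$$T^{-1/2}\le\sigma\le T^{-1/3},\qquad\lambda\sigma\le1,\qquad\lambda T\sigma^2=1/\sigma.$$

**Step 1: The prior.** Use the models of Lemma 3, with all rows except $\rho$ known. Give $q$ the symmetric Dirichlet distribution on $\Omega_0$ with total parameter $2\sigma^{-2}$. Let $\nu$ be the pair of conditional distributions of the remaining signs given the first. Then $\nu$ is independent of $u$, and $u+1/2\sim\mathrm{Beta}(\sigma^{-2},\sigma^{-2})$. The density of $u$ is
$$f(u)=f(0)(1-4u^2)^{\sigma^{-2}-1}.$$
Stirling's formula gives $f(0)\sim2/(\sigma\sqrt\pi)$, so $1/\sigma\le f(0)\le2/\sigma$. The intervals $[\sigma,2\sigma]$ and $[-2\sigma,-\sigma]$ each have probability at least $c$.

In Type I, choose $\tau\ge0$ with $f(\tau)=\lambda$. The formula for $f$ gives $\tau\le\sigma\sqrt\ell$. In Type II, take $\tau=0$ and $p=\lambda\sigma/1280$. In both types,
$$v_*f(\tau)\le\lambda.\tag{5}$$

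Call $\nu$ *regular* if both of its distributions are within total variation $1/32$ of uniform. Call $q$ *regular* if, in addition, $|u-\tau|\le1/32$. A $\mathrm{Beta}(a,b)$ variable has fourth central moment $O((a+b)^{-2})$. Markov's inequality therefore shows that $q$ is irregular with probability at most $C\sigma^4\le C/T$.

For regular $q$, bad arms have mean at most $9/16$, and the optimal mean is $5/8+v_*(u-\tau)_+/4$.

**Step 2: An unpruned policy.** Play $e$, and let $\hat u_n$ be the empirical estimate of $u$ after $n$ visits. As soon as $\hat u_n>\tau+\sqrt{\ell/n}$, switch permanently to a risky arm attaining $v_*$.

By Hoeffding's inequality, $|\hat u_n-u|\le\sqrt{\ell/n}$ for all $n\le T$, except with probability $2/T$. On this event, the policy never switches if $u\le\tau$. If $u=\tau+g$ with $g>0$, it plays $e$ for at most $5\ell/g^2$ visits. Each visit takes at most $1/c_0$ rounds in expectation.

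For regular $q$, the regret is therefore at most $2$ when $u\le\tau$, and at most $2+Cv_*\min\{gT,\ell/g\}$ otherwise. Since $f(\tau+g)\le f(\tau)$, (5) gives
$$\mathrm{BR}_T(\mathcal I)\le C+C\lambda\int_0^1\min\{gT,\ell/g\}\,dg\le C\lambda\ell^2.$$

**Step 3: Pruned policies in Type I.** Fix a pruned policy and a regular $\nu$, and index the models by $u$. For two regular models $u'$ and $u$, let $n'$ be the expected number of visits to $\rho$ under $u'$. The chain rule for divergence gives
$$\mathrm{KL}(P_{u'}\|P_u)=n'\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+u')\,\|\,\mathrm{Ber}(\tfrac12+u)\big)\le5n'(u-u')^2.\tag{6}$$

We claim that if $u'<\tau<u$, then
$$\mathrm{Reg}_T(u')\ge c(\tau-u')\min\{T,(u-u')^{-2}\}\quad\text{or}\quad\mathrm{Reg}_T(u)\ge cT(u-\tau).\tag{7}$$

Under $u'$, every arm $a\in\mathcal A$ has gap at least $v(a)(\tau-u')/4$. Thus the first alternative holds if $n'\ge(c_0/40)\min\{T,(u-u')^{-2}\}$.

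Otherwise, (6) and Pinsker's inequality give $\mathrm{TV}(P_{u'},P_u)\le1/4$. Let $J$ count the rounds with $v(A_t)\ge v_*/2$. Then $\mathbb E_{u'}J\le2n'/c_0\le T/8$. Hence $P_{u'}(J>T/2)\le1/4$ and $P_u(J\le T/2)\ge1/2$. Under $u$, every round not counted by $J$ costs at least $v_*(u-\tau)/8$. This proves (7).

Now let $h=\sigma/\sqrt\ell$, $I'=[-2\sigma,-\sigma]$, and $I=[\tau+h,\tau+2h]$. On $[\tau,\tau+2h]$ we have $|(\log f)'|\le C\sqrt\ell/\sigma$, so $I$ has probability at least $c\lambda h$. For $u'\in I'$ and $u\in I$, we have $\tau-u'\ge\sigma$ and $u-u'\le5\sigma\sqrt\ell$.

Since (7) holds for every such pair, either $\mathrm{Reg}_T\ge c/(\sigma\ell)$ throughout $I'$, or $\mathrm{Reg}_T\ge cTh$ throughout $I$. Integrating over $u$ and regular $\nu$ gives
$$\mathrm{BR}_T(\mathcal A)\ge c\min\Big\{\frac1{\sigma\ell},\ \lambda Th^2\Big\}=\frac c{\sigma\ell}.$$

**Step 4: Pruned policies in Type II.** Fix a pruned policy, a regular $\nu$, and $u\in[\sigma,2\sigma]$. Take $u'=-u$. If the expected number of bad-arm rounds under $u'$ is at least $\sigma^{-2}/1280$, then $\mathrm{Reg}_T(u')\ge c/\sigma$.

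Otherwise,
$$n'\le pT+\sigma^{-2}/1280=\sigma^{-2}/640.$$
By (6) and Pinsker's inequality, $\mathrm{TV}(P_{u'},P_u)\le1/4$. Let $J$ count the rounds that use a risky arm with $v\ge v_*/2$. These rounds each cost at least $v_*\sigma/8$ under $u'$. All other rounds cost at least that much under $u$. Therefore
$$\mathrm{Reg}_T(u')+\mathrm{Reg}_T(u)\ge\frac{Tv_*\sigma}{16}\Big(P_{u'}(J>T/2)+P_u(J\le T/2)\Big)\ge cpT\sigma\ge\frac c\sigma.$$
Since $f$ is symmetric, integration gives $\mathrm{BR}_T(\mathcal A)\ge c/\sigma$.

**Step 5: Dirichlet priors on all rows.** Replace each known row $x$ by a Dirichlet distribution with parameters $Kx+\mathbf 1$. In row $\rho$, give parameter $1/K$ to each value outside $\Omega_0$. As $K\to\infty$, these product Dirichlet priors converge weakly to the prior of Step 1.

Suppose all rows of two models are within total variation $\delta$. Under any policy, their interactions can be coupled to agree except with probability $CT\delta$, and their mean rewards differ by at most $C\delta$. For fixed $T$, the regret is thus Lipschitz in $\theta$, uniformly over policies. Both optimal Bayesian regrets converge, and a sufficiently large $K$ proves the theorem. ∎

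### A.8 Proof of Proposition 1

Use model (1). Let the density of $u$ be proportional to $|u|^{\eta-1}$ on $[-1/32,0)$ and to $u^\eta$ on $(0,1/32]$. Only one row is random, so the prior is row-independent. Constants here may depend on $\eta$.

**Pruned policies.** The model satisfies the Type I conclusions of Lemma 3 with $\tau=0$ and $c_0=1/2$, so (7) applies. Let $h=T^{-1/3}$, and compare $u'\in[-2h,-h]$ with $u\in[h,2h]$. Either the regret is at least $c/h$ throughout the first interval, or it is at least $cTh$ throughout the second. Hence
$$\mathrm{BR}_T(\mathcal A)\ge c\min\{h^{\eta-1},\,Th^{2+\eta}\}=cT^{(1-\eta)/3}.$$

**An unpruned policy.** After $n$ visits to the unknown row, play $do()$ if $n\ge1$ and $\hat u_n>\sqrt{\log(n+1)/n}$. Otherwise play $do(X=1)$. Both arms visit the row with probability at least $1/2$. Given the row's stack of samples, each value of $n$ therefore lasts at most two rounds in expectation.

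If $u<0$, the choice at count $n$ is wrong with probability at most $(n+1)^{-2}$, so the regret is bounded. If $u>0$, it is wrong with probability at most $e^{-nu^2/2}$ once $n\ge Cu^{-2}\log(1/u)$. The regret is then at most $Cu^{-1}\log(1/u)$ for every $T$. This is integrable against $u^\eta$. ∎

### A.9 Proof of Theorem 3

The only bidirected edge of the projection is $W\leftrightarrow Y$. If $\mathbf S$ contains $W$ or $X_m$, then $\mathbf T_{\mathbf S}=\{Y\}$. Otherwise $\mathbf T_{\mathbf S}=\{W,X_{j+1},\dots,X_m,Y\}$, where $j$ is the largest index with $X_j\in\mathbf S$, or $0$ if there is none. The POMISs are therefore
$$\{K_1,\dots,K_m\}\quad\text{and}\quad\{X_j,K_{j+1},\dots,K_m\}\quad(1\le j\le m).$$
Thus $|\mathcal A|<3\cdot2^m$. The MOSS policy has regret $O(\sqrt{KT})$ on any $K$-armed stochastic bandit with rewards in $[0,1]$ (Audibert and Bubeck, 2009). This gives the upper bound for $\mathcal A$.

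**Step 1: Upper bound without pruning.** A *probe* takes nine rounds. First play $do(X_m=b)$ for a fair bit $b$, and observe $W=w$ and $Y=y$. Then, for each $k,x\in\{0,1\}$ and each parity, set $W=w$, set all $K_j=k$, and set $X_j=x$ for all $j$ of that parity. Record each non-intervened $X_j$ as $g_j(x,k)$.

Given $w$, the values $g_j(x,k)$ are independent samples from the corresponding rows, and they are independent of $(b,y)$. For any $a\in\mathcal A$, composing these sampled tables produces a value $x_a$ with the law of $X_m$ under $a$ given $W=w$. Under $a$, the variables $X_m$ and $Z$ are independent given $W$. Hence
$$2y\,\mathbf 1\{x_a=b\}\in[0,2]$$
is an unbiased estimate of $\mu_\theta(a)$.

Run $n$ probes, and then play the arm with the largest average estimate. The sub-Gaussian maximal inequality bounds the regret by
$$9n+2T\sqrt{2\log(2|\mathcal A|)/n},$$
which also holds trivially if $9n>T$. Taking $n=\lceil m^{1/3}T^{2/3}\rceil$ gives the upper bound for $\mathcal I$.

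**Step 2: A random hard model.** Let $Z$ be fair. Let $W$ consist of $Z$ followed by $5m-1$ fair bits, and write $z(w)$ for the first bit of $w$. Each $K_j$ is naturally $0$, and $Y=\mathbf 1\{X_m=Z\}$.

Fix $\varepsilon\in(0,1/4]$ and draw a uniform secret $s\in\{0,1\}^m$. Independently for each value $w$, draw the following data, with inner products modulo $2$:

- With probability $1/2$, set $(\xi_w,b_w)=(0,0)$. Otherwise draw $\xi_w\in\{0,1\}^m$ uniformly, and let the bit $b_w$ equal $\langle\xi_w,s\rangle$ with probability $1/2+\varepsilon$.
- Draw $\zeta_w\in\{0,1\}^m$ uniformly subject to $\bigoplus_j\zeta_{w,j}=z(w)\oplus b_w$.

With $X_0=0$, define
$$X_j=X_{j-1}\oplus\xi_{W,j}K_j\oplus\zeta_{W,j}.$$
Let $P_s$ be the law of the interaction given $s$. Let $P_\circ$ be its law when $\varepsilon=0$, which does not depend on $s$.

A round *uses key $k$* if it intervenes on neither $W$ nor any $X_j$, and $(K_1,\dots,K_m)=k$. Let $N_s$ count the rounds that use key $s$, and let $N_W$ count those that intervene on $W$.

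**Step 3: Regret and information in one round.** Suppose $W$ is not intervened on and takes a previously unseen value $w$. Any $m-1$ coordinates of $\zeta_w$ are fair and jointly independent of $(\xi_w,b_w)$.

- If some $X_j$ is intervened on, the non-intervened $X_i$ are independent fair bits.
- If key $k$ is used, then $X_1,\dots,X_{m-1}$ are independent fair bits. Independently of them, $X_m\oplus Z=b_w\oplus\langle\xi_w,k\rangle$ is zero with probability $3/4+(\varepsilon/2)\mathbf 1\{k=s\}$.

Such a round has the same law under $P_s$ and $P_\circ$ unless it uses key $s$. The expected number of rounds in which a non-intervened $W$ repeats an earlier value is at most $T^2/32^m\le2^{-m}$.

Intervening on $W$ makes $X_m$ independent of $Z$ and gives mean reward $1/2$. Comparing the policy with the arm that always uses key $s$, its regret averaged over the random model is at least
$$\mathbb E\Big[\frac\varepsilon2(T-N_s)+\frac14N_W\Big]-2^{-m}.\tag{8}$$

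The data attached to a single $w$ have likelihood ratio in $[1-2\varepsilon,1+2\varepsilon]$ between $P_s$ and $P_\circ$. Each observation constrains the data of only one value of $W$, so these data remain independent across $w$ given the history. The conditional likelihood ratio of any round therefore lies in
$$\Big[\frac{1-2\varepsilon}{1+2\varepsilon},\frac{1+2\varepsilon}{1-2\varepsilon}\Big]\subseteq[1-8\varepsilon,1+8\varepsilon].$$
Its conditional KL divergence is thus at most $64\varepsilon^2$.

**Step 4: Testing the secret.** Fix an integer $n$ with $T/2^m<n\le T/2$. Let $E_s$ be the event that $N_s$ reaches $n$ within the horizon and before $N_W$ does. Stop when either count reaches $n$, or at time $T$. By Step 3 and the chain rule, the divergence of the stopped law under $P_s$ from that under $P_\circ$ is at most
$$64\varepsilon^2(2n+1)\le192\varepsilon^2n.$$

At most $T/n$ keys can be used $n$ times, so $\sum_sP_\circ(E_s)\le T/n$. For any event $E$, data processing gives $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$. Applying this to the joint law of $s$ and the stopped interaction yields
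$$2^{-m}\sum_sP_s(E_s)\le\frac{192\varepsilon^2n+\log2}{\log(n2^m/T)}.\tag{9}$$

Outside $E_s$, either $N_s<T/2$ or $N_W\ge n$. If the right side of (9) is at most $1/2$, then (8) is at least $\min\{\varepsilon T,n\}/8-2^{-m}$. For a pruned policy we have $N_W=0$, and the bound improves to $\varepsilon T/8-2^{-m}$.

**Step 5: Choice of parameters.** For arbitrary policies, take
$$n=\lceil m^{1/3}T^{2/3}/4\rceil,\qquad\varepsilon=\sqrt{m/n}\,/100.$$
Since $T\le4^m$ and $m\ge16$, the right side of (9) is at most
$$\frac{0.0192\,m+\log2}{(m/3-2)\log2}\le\frac12.$$
Both $n$ and $\varepsilon T$ are of order $m^{1/3}T^{2/3}$, which gives the lower bound for $\mathcal I$.

For pruned policies, take
$$n=\lceil16T/2^m\rceil,\qquad\varepsilon=1/(20\sqrt n).$$
The right side of (9) is at most $(0.48+\log2)/\log16<1/2$, and $\varepsilon T$ is of order $\min\{T,\sqrt{2^mT}\}$. This gives the lower bound for $\mathcal A$.

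Both choices satisfy $n\le T/2$, $\varepsilon\le1/4$, and $\varepsilon T\ge1/5$. The term $2^{-m}$ therefore affects only the constants. ∎
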